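\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\ta}{\tilde a}
\newcommand{\la}{\lambda}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A Short Proof of the Mean-Variance Best Response\\ to Constant Aggregate Holdings over an Exponential Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang, Xiong and Yang found an explicit time-consistent best response for a mean-variance investor who has wealth-dependent risk aversion, competes with other investors, and stops at an exponential time. Their derivation treats the competitors' aggregate holdings as constants. In that setting we give a short proof of their theorem, with the same strategy and value function, under their conditions on the coefficients and a weaker lower bound on the hazard rate. The generator acts on quadratic polynomials as a triangular $6\times6$ matrix, and a deviation is described exactly by a product of two matrix exponentials. The equilibrium property then comes down to one completed square. No verification theorem or transversality condition is needed. We also show that constancy cannot be dropped: for arbitrary admissible competitors, which the wording of the original theorem allows, the formula is false.

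\medskip
\noindent\textit{MSC2020 Codes}: Primary 93E20, 91G10. Secondary 91A15, 60H30.

\medskip
\noindent\textit{Keywords}: mean-variance criterion; time inconsistency; best response; random horizon; polynomial diffusion
\end{abstract}

\section{Introduction}

A mean-variance investor who reconsiders her plan later will generally want to change it. Following Strotz \cite{Strotz}, one therefore looks for a strategy that none of her future selves wishes to abandon. In continuous time this is tested by deviations on a vanishing time interval, as proposed by Ekeland and Lazrak \cite{EL}.

Such strategies are usually obtained from an extended Hamilton--Jacobi--Bellman (HJB) system and a verification theorem; see Bj\"ork, Khapko and Murgoci \cite{BKM}. Bj\"ork, Murgoci and Zhou \cite{BMZ} treated wealth-dependent risk aversion in this way, and Landriault, Li, Li and Young \cite{LLLY} added a random horizon. Liang, Xiong and Yang \cite{LXY} combined these features with the relative performance model of Lacker and Zariphopoulou \cite{LZ}. Their main result, \cite[Theorem 2.2]{LXY}, gives one agent's equilibrium response and value function when the horizon is exponential. Its proof rests on a four-step verification theorem for three coupled equations, with localization, transversality conditions and expansions of the perturbed objective. A separate growth estimate gives admissibility.

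One can also differentiate the perturbed objective directly. Huang and Zhou \cite{HZ} did so for finite-state Markov chains, and He and Jiang \cite{HJ} for diffusions. A direct characterization for infinite-horizon linear-quadratic problems appears in \cite{ILQ}. We follow this approach and make it finite-dimensional by means of the moment formula of Cuchiero, Keller-Ressel and Teichmann \cite[Theorem 2.7]{CKT}, whose proof in our case takes a few lines and is included.

This paper makes two contributions. First, we reprove \cite[Theorem 2.2]{LXY} for constant aggregate holdings of the competitors, which is the setting of the derivation in \cite{LXY}. We keep the equations and the nondegeneracy condition that determine the coefficients, and we weaken the lower bound on the hazard rate. Admissibility and integrability are read off the diagonal of one triangular matrix. The effect of a deviation is the derivative of a matrix exponential. What remains is a single polynomial identity, which gives both the equilibrium inequality and the value function. The coefficient formulas are due to \cite{LXY}, and our check of that identity reorganizes their comparison of coefficients. The simplification is that the verification theorem, the growth estimate and the separate system for the second moment are no longer needed.

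Second, we determine how the theorem must be read. It is worded for any given admissible strategies of the competitors, but its proof differentiates as though their aggregate holdings were constant. We give a two-agent example that meets all the stated hypotheses and in which the formula is not an equilibrium. Thus the literal statement is false and cannot be proved by any method.

Subsection \ref{sub:model} sets up the model, Subsection \ref{sub:best} states the results, and Subsection \ref{sub:ex} gives the counterexample. The proof of the theorem occupies Appendices \ref{app:A} and \ref{app:B}.

\section{The $n$-agent game}

We first describe the problem of a single agent. We then compute the effect of a deviation from an affine strategy, and apply the result to constant and to wealth-dependent competitors.

\subsection{Model formulation}\label{sub:model}

Let $W_1,\dots,W_n,B$ be independent Brownian motions with augmented filtration $\mathbb F$. The horizon $\tau$ is independent of them and exponential with rate $\la>0$. If agent $j$ holds the amount $\pi_j$ in her stock, her wealth satisfies
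\begin{equation}\label{eq:X}
\drm X_j=[rX_j+(b_j-r)\pi_j]\,\drm t+\pi_j(\xi_j\,\drm W_j+\sigma_j\,\drm B),
\end{equation}
where $b_j>r\ge0$, $\xi_j,\sigma_j\ge0$ and $\xi_j+\sigma_j>0$.

\begin{definition}[Admissible strategy]
A progressively measurable $\pi_j$ is admissible if, from every initial state, \eqref{eq:X} has a unique strong solution, $\E[\pi_j(t)^2]$ and $\E[X_j(t)^2]$ grow at most exponentially in $t$, and $\E[X_j(\tau)^2]<\infty$.
\end{definition}

Fix an agent $i$ and drop her index. She has a competition weight $\phi\in[0,1]$, a risk aversion $\gamma>0$, and constants $\mu_1,\mu_2\ge0$. Write
\begin{gather*}
\beta=b-r,\qquad \rho=\frac1{2(\xi^2+\sigma^2)},\qquad \iota=\rho\beta^2,\qquad \varphi=1-\frac\phi n,\\
\mu(x)=\mu_1x+\mu_2,\qquad Z(x,y)=\varphi x-\phi y .
\end{gather*}
Her competitors affect her through $Y=\frac1n\sum_{j\ne i}X_j$ and the \emph{aggregate holdings}
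\[
m=\frac1n\sum_{j\ne i}(b_j-r)\pi_j,\qquad
h=\frac1n\sum_{j\ne i}\sigma_j\pi_j,\qquad
w=h^2+\frac1{n^2}\sum_{j\ne i}\xi_j^2\pi_j^2 .
\]
Indeed, $Y$ has drift $rY+m$, while $\drm\langle Y\rangle=w\,\drm t$ and $\drm\langle X,Y\rangle=\sigma h\pi\,\drm t$. Her objective is
\[
J(t,x,y;\pi)=\mu(x)\,\E\big[Z(X(\tau),Y(\tau))\big]-\gamma\operatorname{Var}\big[Z(X(\tau),Y(\tau))\big],
\]
where both moments are conditional on $X(t)=x$, $Y(t)=y$ and $\tau>t$.

\subsection{Best responses}\label{sub:best}

\begin{definition}[Equilibrium feedback strategy]
Given an admissible feedback $\hp$ and a number $u$, let $\pi^\epsilon$ equal $u$ on $[t,t+\epsilon)$ and follow the feedback $\hp$ afterwards. We call $\hp$ an equilibrium if, for all $t,x,y,u$,
\begin{equation}\label{eq:def}
\liminf_{\epsilon\downarrow0}\frac{J(t,x,y;\hp)-J(t,x,y;\pi^\epsilon)}{\epsilon}\ge0 .
\end{equation}
Its value function is $J(\,\cdot\,;\hp)$.
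\end{definition}

Let $\cP$ be the six-dimensional space of polynomials in $(x,y)$ of degree at most two. When the agent holds $u$, the generator of $(X,Y)$ is
\begin{equation}\label{eq:L}
L^u=L^0+u\,(\beta\partial_x+\sigma h\,\partial_{xy})+\frac{u^2}{4\rho}\,\partial_{xx},
\qquad
L^0=rx\,\partial_x+(ry+m)\,\partial_y+\frac w2\,\partial_{yy}.
\end{equation}
For $G,H\in\cP$, put
\begin{equation}\label{eq:Delta}
\Delta^u=\gamma\big[(L^u-\la)H+\la Z^2\big]-(\mu+2\gamma G)\big[(L^u-\la)G+\la Z\big].
\end{equation}
The next proposition contains all the probability that we need. It is proved in Appendix \ref{app:A}.

\begin{proposition}\label{prop}
Suppose that $m,h,w$ are fixed polynomials in $Y$ of degrees at most $1,1,2$; for instance, they may be constants. Let $\hp(x,y)$ be affine, so that $L:=L^{\hp}$ maps $\cP$ into itself. Suppose that every eigenvalue of $L$ on $\cP$ has real part less than $\la$, and set
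\[
G=\la(\la-L)^{-1}Z,\qquad H=\la(\la-L)^{-1}Z^2 .
\]
Then $\hp$ is admissible, $J(t,x,y;\hp)=\mu G-\gamma(H-G^2)$, and the quotient in \eqref{eq:def} converges to $\Delta^u(x,y)$.
\end{proposition}

For the rest of this subsection, $m,h,w$ are constants. We now list the coefficients found in \cite{LXY}. Write $\omega=2r+2z+z^2/(2\iota)$, let $z$ be a real root of the cubic equation
\begin{equation}\label{eq:cubic}
\gamma\varphi(z+2\iota)(\la-r-z)^2=\iota(\la-\omega)\big[\mu_1(\la-r-z)+2\gamma\la\varphi\big],
\end{equation}
and put $p=z/(\rho\beta)$.

\begin{assumption}\label{ass}
$\la>\max\{2r,\omega\}$.
\end{assumption}

Since $r+z\le\omega/2<\la$, we may define
\begin{gather*}
a=\frac{\la\varphi}{\la-r-z},\qquad \ta=\frac{\la\varphi^2}{\la-\omega},\qquad \kappa=\mu_1+2\gamma(a-\varphi),\qquad
Q=\gamma\ta(r-\la+z)-a\iota\kappa,\\
N=\gamma\ta(\la-r)(2r-\la+z)-a\iota\big[2\gamma\la(a-\varphi)+\mu_1(\la-r)\big].
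\end{gather*}
Suppose that $Q\neq0$, and let $q$ be a solution of
\begin{equation}\label{eq:q}
Nq=-2\gamma\la\phi r\beta(a-\varphi).
\end{equation}
The remaining constants are defined successively by
\begin{align}
(\la-r)c&=a\rho\beta q-\la\phi,\label{eq:c}\\
(2r-\la)D&=\mu_1cr-\rho\gamma\ta pq+2\gamma\la(a-\varphi)(c+\phi)+\la\mu_1\phi,\label{eq:D}\\
Q\varrho&=(r-\la)\sigma(D-\mu_1c-2\gamma ac)\,h+\beta(\kappa c-D)\,m-\mu_2\la\varphi\beta,\label{eq:varrho}\\
\la\alpha&=cm+a\rho\beta\varrho,\label{eq:alpha}\\
A&=\mu_1a+\gamma a^2-\gamma\ta,\label{eq:A}\\
(2r-\la)C&=\la\gamma(c+\phi)^2-\tfrac\rho2\gamma\ta q^2,\label{eq:C}\\
(r-\la)E&=\mu_1\alpha r-Dm-\rho\gamma\ta p\varrho+2\gamma\la\alpha(a-\varphi)-\mu_2\la\varphi,\label{eq:E}\\
(r-\la)F&=2\la\gamma\alpha(c+\phi)+\la\mu_2\phi-\rho\gamma\ta q\varrho-2Cm,\label{eq:F}\\
\la I&=(C-\gamma c^2)w-\la\gamma\alpha^2+\tfrac\rho2\gamma\ta\varrho^2+Fm.\label{eq:I}
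\end{align}
The main theorem is proved in Appendix \ref{app:B}.

\begin{theorem}\label{main}
Let $m,h,w$ be constant. Let $z$ be a real root of \eqref{eq:cubic} satisfying Assumption \ref{ass}, let $q$ solve \eqref{eq:q}, and suppose that $Q\ne0$. Then
\begin{equation}\label{eq:pi}
\hp(x,y)=\rho(px+qy+\varrho)
\end{equation}
is an admissible equilibrium feedback strategy, with value function
\[
V(x,y)=Ax^2+Cy^2+Dxy+Ex+Fy+I .
\]
Moreover, the quotient in \eqref{eq:def} converges to $\frac{\gamma\ta}{2\rho}\big(u-\hp(x,y)\big)^2$.
\end{theorem}

\begin{remark}\rm
These are the strategy and the value function of \cite[Theorem 2.2]{LXY}. The left side of \eqref{eq:cubic} minus its right side expands to
\begin{multline*}
(\gamma\varphi-\tfrac{\mu_1}2)z^3+\big\{\mu_1[\tfrac12(\la-r)-2\iota]+\gamma\varphi(2\iota-\la+2r)\big\}z^2\\
+\big\{\iota[\mu_1(3\la-4r)+4r\gamma\varphi]+\gamma\varphi(\la-r)^2\big\}z+\iota\big[2\gamma\varphi r^2-\mu_1(\la-r)(\la-2r)\big],
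\end{multline*}
which is the cubic (2.29) there. Equation \eqref{eq:q} is their (2.36), and \eqref{eq:varrho} says that $\rho\varrho=k_1h+k_2m+k_3$ with their $k_1,k_2,k_3$. Their Assumption 2.1 requires $\la$ to exceed $\omega$, a constant that is at least $b+r>2r$, and a further growth rate. It therefore implies Assumption \ref{ass}. Finally, the term $\widehat{\sigma\pi}^2$ in \cite{LXY} is printed as a sum of squares. It must be the square of the sum, our $h^2$, and this affects only $I$.
\end{remark}

\subsection{A competitor with wealth-dependent holdings}\label{sub:ex}

We show that \eqref{eq:pi} need not be an equilibrium if $m$ and $h$ vary and their current values are inserted in \eqref{eq:varrho}. Take $n=2$, $i=1$ and
\[
r=0,\quad \xi_1=\xi_2=0,\quad \sigma_1=\sigma_2=1,\quad b_1=1,\quad b_2=2,\quad \phi=\gamma=1,\quad \mu_1=0,\quad \mu_2=2,\quad \la=6 .
\]
Let agent 2 keep all her wealth in her stock, so that $\pi_2=X_2$. This is admissible because $\E[X_2(t)^2]=x_2^2\e^{5t}$. It gives $m=2y$, $h=y$ and $w=y^2$.

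Here $z=0$ solves \eqref{eq:cubic}, and
\[
a=\tfrac12,\quad \ta=\tfrac14,\quad \kappa=0,\quad Q=-\tfrac32,\quad N=-9,\quad q=0,\quad c=-1,\quad D=0 .
\]
Assumption 2.1 of \cite{LXY} holds, since it reads $6>\max\{5,1,0\}$. The formula proposes $\hp=2y+2$, for which
\[
L=\hp\,\partial_x+2y\,\partial_y+\tfrac12\hp^2\partial_{xx}+y\hp\,\partial_{xy}+\tfrac12y^2\partial_{yy}.
\]
In the basis $1,y,x,y^2,xy,x^2$ this operator is triangular with diagonal $0,2,0,5,2,0$, so Proposition \ref{prop} applies. Solving $(6-L)G=6Z$ gives $G=\frac12x-\frac54y+\frac16$. Since $\partial_x$ commutes with $L$ and $\partial_xZ^2=Z$, we have $H_x=G$. By \eqref{eq:L} and \eqref{eq:Delta}, $\Delta^u=\Delta^0-(1+\frac54y)u+\frac14u^2$. This vanishes at $u=\hp$, so
\[
\Delta^u=\tfrac14(u-\hp)(u-\hp-y).
\]
At $u=\hp+y/2$ it equals $-y^2/16$, and \eqref{eq:def} fails whenever $y\ne0$.

The root $z=0$ is simple and $N,Q\neq0$, so by continuity the failure persists for small $\mu_1>0$. The formula omits the demand for hedging future changes in the competitor's position. The later sections of \cite{LXY} insert wealth-dependent holdings into the formula, and we make no claim about the results obtained there.

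\begin{thebibliography}{99}

\bibitem{BKM} T. Bj\"ork, M. Khapko and A. Murgoci. On time-inconsistent stochastic control in continuous time. \emph{Finance Stoch.} 21 (2017), 331--360.

\bibitem{BMZ} T. Bj\"ork, A. Murgoci and X. Y. Zhou. Mean-variance portfolio optimization with state-dependent risk aversion. \emph{Math. Finance} 24 (2014), 1--24.

\bibitem{CKT} C. Cuchiero, M. Keller-Ressel and J. Teichmann. Polynomial processes and their applications to mathematical finance. \emph{Finance Stoch.} 16 (2012), 711--740.

\bibitem{EL} I. Ekeland and A. Lazrak. Being serious about non-commitment: subgame perfect equilibrium in continuous time. Preprint, 2006.

\bibitem{HJ} X. D. He and Z. L. Jiang. On the equilibrium strategies for time-inconsistent problems in continuous time. \emph{SIAM J. Control Optim.} 59 (2021), 3860--3886.

\bibitem{HZ} Y.-J. Huang and Z. Zhou. Strong and weak equilibria for time-inconsistent stochastic control in continuous time. \emph{Math. Oper. Res.} 46 (2021), 428--451.

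\bibitem{ILQ} \emph{Infinite-horizon time-inconsistent stochastic linear-quadratic optimal control problems.} Preprint, arXiv:2612.38251, 2026.

\bibitem{LZ} D. Lacker and T. Zariphopoulou. Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Math. Finance} 29 (2019), 1003--1038.

\bibitem{LLLY} D. Landriault, B. Li, D. Li and V. R. Young. Equilibrium strategies for the mean-variance investment problem over a random horizon. \emph{SIAM J. Financial Math.} 9 (2018), 1046--1073.

\bibitem{LXY} X. Liang, J. Xiong and Y. Yang. Equilibrium strategies for the N-agent mean-variance investment problem over a random horizon. Preprint, arXiv:2507.04611, 2025. Numbering refers to the version dated May 5, 2026.

\bibitem{Strotz} R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econ. Stud.} 23 (1955), 165--180.

\end{thebibliography}

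\appendix

\section{Proof of Proposition \ref{prop}}\label{app:A}

\begin{proof}
Since $\tau$ is memoryless and independent of $\mathbb F$, we may start at time $0$. Consider a time interval on which the agent uses an affine feedback $f$. The equation for $X$ is linear and has a unique strong solution. The coefficients of $(X,Y)$ have linear growth, so by the textbook estimate all its moments are bounded on bounded time intervals. Hence the stochastic integrals in It\^o's formula for $g\in\cP$ are martingales.

The linear functional $\ell_t(g)=\E[g(X(t),Y(t))]$ on $\cP$ therefore solves $\ell_t'=\ell_t\circ L^f$ on this interval. This is a linear differential equation in six dimensions. Under $\pi^\epsilon$, with $\epsilon=0$ corresponding to $\hp$, its solution is
\[
\ell_t(g)=\big(\e^{tL^u}g\big)(x,y)\quad(t\le\epsilon),\qquad
\ell_t(g)=\big(\e^{\epsilon L^u}\e^{(t-\epsilon)L}g\big)(x,y)\quad(t\ge\epsilon).
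\]
The eigenvalue hypothesis gives $\|\e^{tL}\|\le K\e^{\la't}$ for some $K$ and some $\la'<\la$. Taking $\epsilon=0$ and $g=x^2$ or $g=\hp^2$ shows that $\hp$ is admissible. Taking $g=1+x^2+y^2$ justifies Fubini's theorem in the next line.

Put $R=\int_0^\infty\la\e^{t(L-\la)}\drm t=\la(\la-L)^{-1}$. Integrating $\ell_t(g)$ against $\la\e^{-\la t}\drm t$ gives, under $\pi^\epsilon$,
\[
\E\big[g(X(\tau),Y(\tau))\big]=\Big(\int_0^\epsilon\la\e^{t(L^u-\la)}g\,\drm t+\e^{\epsilon(L^u-\la)}Rg\Big)(x,y).
\]
At $\epsilon=0$, the right side has value $Rg$ and derivative $(L^u-\la)Rg+\la g$. Call it $G_\epsilon$ when $g=Z$ and $H_\epsilon$ when $g=Z^2$. Then
\[
J(0,x,y;\pi^\epsilon)=\mu G_\epsilon+\gamma G_\epsilon^2-\gamma H_\epsilon .
\]
At $\epsilon=0$ this has value $\mu G-\gamma(H-G^2)$ and, by the chain rule, derivative $-\Delta^u$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app:B}

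\begin{proof}
Let $L=L^{\hp}$. In the basis $1,y,x,y^2,xy,x^2$ of $\cP$, this operator is triangular with diagonal
\[
0,\quad r,\quad r+z,\quad 2r,\quad 2r+z,\quad \omega .
\]
Since $r+z\le\omega/2$ and $2r+z\le(2r+\omega)/2$, all six entries are less than $\la$. Thus Proposition \ref{prop} applies.

Define $G=ax+cy+\alpha$, and define $H\in\cP$ by $\gamma H=\gamma G^2+\mu G-V$. We claim that, identically in $x,y,u$,
\begin{align}
(L^u-\la)G+\la Z&=a\beta\,(u-\hp),\label{eq:mean}\\
\Delta^u&=\frac{\gamma\ta}{2\rho}\,(u-\hp)^2.\label{eq:square}
\end{align}
These identities prove the theorem. Setting $u=\hp(x,y)$ in them gives $(\la-L)G=\la Z$ and then $(\la-L)H=\la Z^2$. So $G$ and $H$ are the polynomials of Proposition \ref{prop}. Hence $\hp$ is admissible, its value is $\mu G-\gamma(H-G^2)=V$, and the limit in \eqref{eq:def} is the nonnegative quantity \eqref{eq:square}.

Identity \eqref{eq:mean} is immediate: its coefficients of $x$, $y$ and $1$ are the definitions of $a$, $c$ and $\alpha$. For \eqref{eq:square}, note from \eqref{eq:A} that the coefficient of $x^2$ in $H$ is $\ta$. Also $\gamma H_x=a(\mu+2\gamma G)+\mu_1G-V_x$. By \eqref{eq:L} and \eqref{eq:Delta},
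\[
\Delta^u=\frac{\gamma\ta}{2\rho}u^2-Su+\Delta^0,\qquad
S=\beta(V_x-\mu_1G)+\sigma h(D-\mu_1c-2\gamma ac).
\]
It remains to identify $S$ and $\Delta^0$.

\medskip
\noindent\textbf{Step 1: $S=\gamma\ta(px+qy+\varrho)$.} For the coefficient of $x$, \eqref{eq:A} gives
\[
\rho\beta\big[\gamma\ta p-\beta(2A-\mu_1a)\big]=\gamma\ta(z+2\iota)-\iota a(\mu_1+2\gamma a).
\]
This is zero, as one sees on multiplying \eqref{eq:cubic} by $\la\varphi/[(\la-r-z)^2(\la-\omega)]$. For the other two coefficients, \eqref{eq:c}, \eqref{eq:D}, \eqref{eq:alpha} and \eqref{eq:E} give
\begin{align*}
(2r-\la)(D-\mu_1c)&=\rho q(\mu_1a\beta-\gamma\ta p)+2\gamma\la(a-\varphi)\frac{a\rho\beta q-r\phi}{\la-r},\\
(r-\la)(E-\mu_1\alpha)&=\rho\varrho(\kappa a\beta-\gamma\ta p)+(\kappa c-D)m-\mu_2\la\varphi .
\end{align*}
Consequently,
\begin{align*}
(\la-r)(2r-\la)\big[\gamma\ta q-\beta(D-\mu_1c)\big]&=Nq+2\gamma\la\phi r\beta(a-\varphi),\\
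(r-\la)\big[\gamma\ta\varrho-\beta(E-\mu_1\alpha)\big]&=Q\varrho-\beta(\kappa c-D)m+\mu_2\la\varphi\beta .
\end{align*}
The first right side is zero by \eqref{eq:q}. The second equals $(r-\la)\sigma h(D-\mu_1c-2\gamma ac)$ by \eqref{eq:varrho}. Since $\la>2r\ge r$, the coefficients of $y$ and $1$ agree as well.

\medskip
\noindent\textbf{Step 2: $\Delta^0=\frac\rho2\gamma\ta(px+qy+\varrho)^2$.} The product rule gives $L^0(G^2)=2GL^0G+c^2w$ and $L^0(\mu G)=\mu L^0G+\mu_1rxG$. The terms in $L^0G$ therefore cancel in \eqref{eq:Delta}, leaving
\[
\Delta^0=\la\big[V-\mu Z+\gamma(G-Z)^2\big]-L^0V+\mu_1rxG+\gamma c^2w .
\]
Here $G-Z=(a-\varphi)x+(c+\phi)y+\alpha$ and
\[
L^0V=rx(2Ax+Dy+E)+(ry+m)(2Cy+Dx+F)+Cw .
\]
The required equalities for the coefficients of $y^2$, $xy$, $x$, $y$ and $1$ are, term by term, the definitions \eqref{eq:C}, \eqref{eq:D}, \eqref{eq:E}, \eqref{eq:F} and \eqref{eq:I}.

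Together with Step 1, this shows that the two sides of \eqref{eq:square} differ by a constant multiple of $x^2$. To find the constant, set $u=\hp(x,y)$. The right side vanishes, and by \eqref{eq:mean} the left side is $\gamma[(L-\la)H+\la Z^2]$. By triangularity, its coefficient of $x^2$ is $\gamma[(\omega-\la)\ta+\la\varphi^2]=0$. This proves \eqref{eq:square}.
\end{proof}

\end{document}
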